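# Twilight's Route-Selection Bound: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Twilight is a payment channel network that hides payments with Gaussian noise. Its main privacy theorem states that a payment sent over a random one of $r$ disjoint routes is $(\ln(1+x),\,2\Phi(-c))$-differentially private. Here $x=ca/\sqrt r+a^2/2$, $a$ is a route's signal-to-noise ratio, $c>0$ is a free parameter, and $\Phi$ is the standard normal CDF. This statement is false, so it cannot be proved at full strength. Under Twilight's pointwise definition of privacy it fails whenever $r\le c^2$, and under the standard definition it fails for some parameters.

We give a short, elementary proof of a corrected statement: if $(c+1/c)a/\sqrt r\le 1/4$, pointwise privacy holds with $\varepsilon=x$ and $\delta=2\Phi(-c)+r\Phi(a-1/a)$. The same lemma yields exactly the printed $\varepsilon$ and $\delta$, under the standard definition, in a range that includes $\varepsilon=0.15$, $10^{-9}\le\delta\le10^{-5}$ and $r\le18$. For arbitrary parameters, two classical Gaussian inequalities give the printed $\delta$ with a larger $\varepsilon$. All results use the observation model of Twilight's own proof.

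## 1 Introduction

An attacker can trace payments in a payment channel network by probing the liquidity of its channels. Dotan, Tochner, Zohar and Gilad [6] designed Twilight to limit this leakage. Relays add noise before answering, and the payer picks her route at random. Theorem 3 of [6], which we call the *printed claim*, quantifies the resulting privacy. It says that having $r$ routes divides the leading term of $\varepsilon$ by $\sqrt r$.

The proof in [6, Appendix D] writes the likelihood ratio as an average of $r$ exponentials and bounds each by a polynomial. Two of its steps do not go through. The lower bound ends by equating $1-x$ with $e^{-\varepsilon}$, although $e^{-\varepsilon}=1/(1+x)$ is larger. The upper bound invokes a chi-squared estimate that is never carried out. We show that the claim itself is false, even with the extra failure probability that a footnote of [6] allows.

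The $\sqrt r$ gain is nevertheless real when the noise is large enough, and it has a short proof. Factor the average into its geometric mean and a remainder. The logarithm of the geometric mean is Gaussian, and its standard deviation already carries the factor $1/\sqrt r$. The remainder is at least 1 and is *independent* of the geometric mean. One tail is then immediate, and the other needs a single moment of the remainder. There is no chi-squared quantile to estimate, and no need to divide the failure probability between linear and quadratic terms.

This paper contributes:

- A corrected pointwise bound, $\varepsilon=x$ with an explicit extra term in $\delta$, when $(c+1/c)a/\sqrt r\le1/4$ (Lemma 1 and Theorem 1). This is the main proof.
- The printed constants under the standard definition, when $c\ge4$, $x\le1/6$, $rx\le3$ and $c^2x\le2\ln(\sqrt r/a)$ (Theorem 2).
- A pointwise bound for all parameters, with the printed $\delta$ and a larger $\varepsilon$ (Theorem 3).
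- Counterexamples to the printed claim under both definitions (Theorem 4).

## 2 A Primer on Twilight

**Noise trees.** Each channel arranges its $T$ time slots at the leaves of a $b$-ary tree. A node's *value* is the total paid during the slots below it, plus independent $N(\mu,\sigma^2)$ noise. A relay answers a probe by comparing a sum of node values with a threshold. A payment of $m$ coins shifts $\log_bT$ of the values that probes can involve, each by $m$.

**Random routes.** Alice has $r$ channel-disjoint routes to Bob, each with $l$ inter-relay channels, and she picks one uniformly. Each route thus has $n=l\log_bT$ values that her payment would shift.

## 3 Overview

### 3.1 Threat model

We compare two scenarios: Alice's payment is carried, or she does not pay. All other payments are held fixed. As in the proof in [6], the attacker's observation $O$ consists of all $rn$ values above. The responses to any sequence of probes, adaptive or not, can be computed from $O$ and independent noise.

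| Symbol | Definition |
|---|---|
| $a$ | $m\sqrt{l\log_bT}/\sigma$ |
| $s$ | $a/\sqrt r$ |
| $x$ | $cs+a^2/2$ |
| $\varepsilon_0,\ \delta_0$ | $\ln(1+x),\ 2\Phi(-c)$ |
| $\eta$ | $r\,\Phi(a-1/a)$ |

*Table 1: Notation. The pair $(\varepsilon_0,\delta_0)$ is the one printed in [6].*

Standardize each value by its no-payment mean and by $\sigma$, choosing the sign so that a payment adds $m/\sigma$. Let $Z_i$ be the sum of route $i$'s standardized values, divided by $\sqrt n$. The $Z_i$ are independent Gaussians of variance 1 and mean 0, except that a payment over route $j$ moves the mean of $Z_j$ to $a$. Such a payment multiplies the density of $O$ by $e^{aZ_j-a^2/2}$. Hence the laws $P$ (payment) and $Q$ (no payment) of $O$ have likelihood ratio

$$L=\frac{dP}{dQ}=\frac1r\sum_{i=1}^r e^{aZ_i-a^2/2}. \tag{1}$$

### 3.2 Goals

There are two readings of $(\varepsilon,\delta)$-privacy.

**Pointwise privacy.** Equation 1 of [6] asks that $\Pr[\,|\ln L|>\varepsilon\,]\le\delta$. We require this under both $P$ and $Q$. Our pointwise counterexamples violate it under each.

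**Standard privacy.** The usual definition [7] asks that $P(S)\le e^\varepsilon Q(S)+\delta$ and $Q(S)\le e^\varepsilon P(S)+\delta$ for every event $S$.

Pointwise privacy implies standard privacy. Standard privacy passes to anything computed from $O$, including the responses to probes. The printed claim is that the payment is $(\varepsilon_0,\delta_0)$-private for all parameters.

## 4 Splitting the Privacy Loss

The following lemma compares the privacy loss $\ln L$ with a Gaussian of standard deviation $s$.

**Lemma 1.** *Fix the no-payment scenario, or a payment over a given route. There are a standard normal $G$, a random variable $D$ and an event $F$, with $(D,1_F)$ independent of $G$, such that*

$$sG-\frac{a^2}2\ \le\ \ln L\ \le\ sG+\frac{a^2}2+D. \tag{2}$$

*If moreover $s\le1/8$ and $0\le p\le 1/(4s^2)$, then*

$$\Pr[F^c]\le\eta\qquad\text{and}\qquad \mathbb E[e^{pD}1_F]\le1. \tag{3}$$

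*Proof.* Let $\bar Z$ be the average of the $Z_i$, and put $W_i=Z_i-\bar Z$ and $G=\sqrt r(\bar Z-\mathbb E\bar Z)$. Then $G$ is standard normal. It is independent of $W$, because the two are jointly Gaussian and uncorrelated. By (1),

$$\ln L=sG+\beta-\frac{a^2}{2}+\ln M,\qquad M=\frac1r\sum_i e^{aW_i}, \tag{4}$$

where $\beta=a\,\mathbb E\bar Z$ is $0$ or $s^2$. Since $\sum_iW_i=0$, Jensen's inequality gives $M\ge1$. So (2) holds with $D=\ln M-(a^2-s^2)$.

Let $F$ be the event that $aW_i\le1$ for all $i$. Each $aW_i$ is Gaussian with mean and variance at most $a^2$, so the union bound gives $\Pr[F^c]\le\eta$ when $a\le1$. When $a>1$, the hypothesis $s\le 1/8$ forces $r>64$, so $\eta>1$.

For $v\le1$ we have $e^v\le1+v+\frac34v^2$, since $(e^v-1-v)/v^2$ is increasing and $e-2<\frac34$. The linear terms cancel on averaging. So on $F$,

$$M\le1+\tfrac34s^2\|W\|^2,\qquad\text{and hence}\qquad M^p\le e^{k\|W\|^2},\quad k=\tfrac34ps^2\le\tfrac3{16}.$$

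The vector $W$ is a standard Gaussian in an $(r-1)$-dimensional hyperplane, shifted by a vector of squared length $0$ or $(r-1)s^2$. The Gaussian integral gives

$$\ln\mathbb E\,e^{k\|W\|^2}\le(r-1)\Big(-\tfrac12\ln(1-2k)+\frac{ks^2}{1-2k}\Big).$$

The first term in the large parentheses is at most $1.26k$, by convexity on $[0,3/16]$. The second is at most $k/40$. The right side is therefore at most $\frac43k(r-1)=p(a^2-s^2)$, which proves (3). $\square$

## 5 Analysis

We use two standard facts about the normal density $\varphi$ and CDF $\Phi$. First, $\Phi(-u)/\varphi(u)=\int_0^\infty e^{-ut-t^2/2}dt$ decreases in $u$. It follows that $\ln\Phi$ is concave and that

$$\Phi(-v)\le\Phi(-u)\,e^{-(v^2-u^2)/2}\qquad(u\le v). \tag{5}$$

Second, the Mills ratio bound [11] states that, for $c>0$,

$$h:=\varphi(c)/\Phi(-c)\le c+1/c. \tag{6}$$

### 5.1 The corrected bound

**Theorem 1.** *If $(c+1/c)s\le1/4$, then Alice's payment is pointwise $(\varepsilon,\delta)$-private with*

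$$\varepsilon=x=\frac{mc\sqrt{l\log_bT}}{\sigma\sqrt r}+\frac{m^2\,l\log_bT}{2\sigma^2},\qquad \delta=2\Phi(-c)+\eta .$$

*Proof.* Fix the scenario and, if Alice pays, her route. By (2), $\ln L<-x$ forces $G<-c$, which has probability $\Phi(-c)$. Likewise, $\ln L>x$ forces $G>c-D/s$.

The concave function $\ln\Phi$ lies below its tangent at $-c$, so $\Phi(-c+y)\le\Phi(-c)e^{hy}$ for every real $y$. By independence,

$$\Pr[F\text{ and }\ln L>x]\le\mathbb E\big[\Phi(-c+D/s)1_F\big]\le\Phi(-c)\,\mathbb E\big[e^{hD/s}1_F\big]\le\Phi(-c).$$

The last step is (3) with $p=h/s$. It applies because the hypothesis and (6) give $s\le1/8$ and $ps^2\le1/4$. Adding $\Pr[F^c]\le\eta$ and averaging over the route completes the proof. $\square$

The value $\varepsilon=x$ is the one that [6, Appendix D] offers as an approximation to $\varepsilon_0$. The term $\eta$ plays the role of the footnote there, which adds to $\delta$ the probability that an exponent in (1) exceeds $1.79$.

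For $x\le0.15$ and $\delta_0=10^{-7}$, we have $\eta<10^{-50}$ when $r\le5$, and $\eta<10^{-14}$ when $r\le18$. At $x=0.15$, the term becomes too large to be useful once there are hundreds of routes.

### 5.2 The printed constants

Standard privacy charges an observation only for the amount by which it exceeds the bound. This slack can pay for the gap between $x$ and $\ln(1+x)$.

**Theorem 2.** *Suppose that*

$$c\ge4,\qquad x\le1/6,\qquad rx\le3. \tag{7}$$

*If $c^2x\le2\ln(1/s)$, then Alice's payment is $(\varepsilon_0,\delta_0)$-private in the standard sense.*

*Proof.* Since $cs\le x$, conditions (7) give

$$s\le\frac1{24},\qquad \frac xs=c+\frac{rs}2\le c+\frac3{2c},\qquad a^2\le\frac{3x}{c^2}. \tag{8}$$

Take $p=c/s$, so that $ps^2\le1/6$. By Lemma 1, in every scenario and for both signs,

$$\mathbb E[L^{\pm p}1_F]\le e^{p^2s^2/2+pa^2/2}=e^{px-c^2/2}.$$

For any event $S$, we have $P(S)-e^{\varepsilon_0}Q(S)\le\mathbb E_P(1-e^{-y})_+$ with $y=\ln L-\varepsilon_0$. The same holds with $P$ and $Q$ exchanged and $y=-\ln L-\varepsilon_0$. Bound $(1-e^{-y})_+$ by 1 outside $F$, and by $y_+\le e^{py}/(ep)$ on $F$. Both differences are then at most

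$$\eta+\frac{s}{ec}\,e^{-c^2/2+p(x-\varepsilon_0)}. \tag{9}$$

Now $x-\varepsilon_0\le x^2/2$. So (8) and the hypothesis give

$$p(x-\varepsilon_0)\le \frac{c^2x}2+\frac{3x}4\le\ln\frac1s+\frac18 .$$

By (6), the second term of (9) is at most $e^{-7/8}\sqrt{2\pi}\,(1+c^{-2})\Phi(-c)<1.2\,\Phi(-c)$.

For the first term, (8) gives $a<1$ and

$$(1/a-a)^2-c^2\ge c^2\Big(\frac1{3x}-1\Big)-2\ge\frac{16}{3x}-18>0.$$

By (5) and (7),

$$\eta\le\frac3x\,e^{9-8/(3x)}\,\Phi(-c)\le18e^{-7}\Phi(-c)<0.02\,\Phi(-c).$$

Hence (9) is below $2\Phi(-c)=\delta_0$. $\square$

**The settings used in [6].** Let $\varepsilon_0=0.15$ and $10^{-9}\le\delta_0\le10^{-5}$. Then $x<0.162$ and $4.4<c<6.11$, so $c^2x<6.1<2\ln24\le2\ln(1/s)$. Theorem 2 therefore applies for every $l$ and $T$ and every $r\le18$. More generally, when $c\ge4$ and the other parameters are fixed, it applies for all sufficiently large $\sigma$.

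### 5.3 Arbitrary parameters

The side conditions can be removed at the price of a larger $\varepsilon$. The next result is separate from the main proof, and it is the only one that relies on non-elementary theorems.

**Theorem 3.** *For all parameters, Alice's payment is pointwise $(\varepsilon,\delta_0)$-private with*

$$\varepsilon=\frac{3a^2}2+\ln\Big(1+\frac{e^{ac}-1}{\sqrt r}\Big).$$

*Proof.* See Appendix A. $\square$

As $\sigma\to\infty$ with the other parameters fixed, the ratio of this $\varepsilon$ to $\varepsilon_0$ tends to 1.

## 6 The Limits of the Printed Claim

**Theorem 4.**

*(a) Pointwise $(\varepsilon,\delta_0)$-privacy requires $\varepsilon\ge cs$. In particular, the pair $(\varepsilon_0,\delta_0)$ fails pointwise whenever $r\le c^2$.*

*(b) If (7) holds and $c^2x\ge6\ln(1/s)$, then $(\varepsilon_0,\delta_0)$ fails in the standard sense.*

*(c) Standard $(\varepsilon,\delta_0)$-privacy requires $e^\varepsilon\ge e^{ac-a^2/2}/r-2$.*

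*Proof.* By (4), given the route (if any) and $W$, the loss $\ln L$ is Gaussian with standard deviation $s$. A Gaussian of fixed variance gives $[-\varepsilon,\varepsilon]$ the most mass when it is centered. So in either scenario,

$$\Pr[\,|\ln L|>\varepsilon\,]\ge2\Phi(-\varepsilon/s). \tag{10}$$

This exceeds $\delta_0$ when $\varepsilon<cs$. If $r\le c^2$, then $1+x=1+cs+rs^2/2<e^{cs}$, so $\varepsilon_0<cs$. This proves (a). Parts (b) and (c) are proved in Appendix B. $\square$

Part (a) shows that, at failure probability $\delta_0$, the leading term of Theorem 1 cannot be lowered. Part (b) shows that, under (7), the last hypothesis of Theorem 2 is tight up to a factor of 3. It applies, for example, to $r=1$, $c=20$, $s=0.008$. Part (c) shows that the exponential $e^{ac}$ in Theorem 3 is unavoidable. It also shows that $\eta$ cannot be deleted from Theorem 1: take $r=10^4$, $cs=1/5$ and $c$ large.

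**A failure at Twilight's operating point.** For $\varepsilon_0=0.15$, $\delta_0=10^{-7}$ and $r\le5$, we have $\varepsilon_0/s<5.01$. By (10), the pointwise failure probability exceeds $5\cdot10^{-7}$. The footnote term of [6] is below $10^{-100}$ here. This failure concerns the observation $O$. It is not a violation of standard privacy, which Theorem 2 guarantees at these parameters.

**A failure visible to one probe.** Take $r=l=1$, $T=b=2$, $\sigma=5m$ and $c=5$. Then $a=1/5$, $e^{\varepsilon_0}=2.02$ and $\delta_0<6\cdot10^{-7}$. Let Alice pay in the first slot. On a channel of large capacity, a probe of a suitable amount in the second slot is rejected exactly on $S=\{Z_1>4\}$. We get

$$P(S)-e^{\varepsilon_0}Q(S)=\Phi(-3.8)-2.02\,\Phi(-4)>8\cdot10^{-6}.$$

The footnote term is below $10^{-18}$, so this violates standard privacy as well.

**The cost of the correction.** The quantity $x$ is convex in $1/\sigma$ and vanishes at 0. Multiplying $\sigma$ by $1.08$ therefore lowers $x$ from $e^{0.15}-1$ to below $0.15$. For $\delta_0=10^{-7}$ and $r\le18$, Theorem 1 then restores pointwise privacy at $\varepsilon=0.15$, with $\delta$ larger by less than $10^{-14}$.

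## 7 Related Work

Equation (1) comes from [6]. So do the ideas of bounding the exponential by a quadratic and of excluding large exponents. We apply them to the centered vector $W$, where the linear term vanishes and independence is available. We know of no other argument for the printed formula, and of no earlier report that it is false.

The pair $(P,Q)$ also describes *random allocation*, or balls-and-bins sampling, in private learning, as Chua et al. [3] show. Feldman and Shenfeld [9] compare it with Poisson subsampling and compute Rényi divergences, and they later give a fast numerical accountant [10]. Dong, Chen and Özgür [5] prove Rényi bounds, and they split off the mean direction when treating the reverse divergence. Van Dijk and Ertan [16] obtain closed forms from the Berry–Esseen theorem, with an additive error of order $r^{-1/2}$. Ertan and van Dijk [8] bound the total variation distance. The results in these works have a different form from the printed claim.

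The lower half of (2) is a known use of the inequality of arithmetic and geometric means. See Schuchardt and Kalinin [14], whose reverse Rényi bound contains our bound on $\mathbb E_QL^{-p}$. Isolating the geometric mean of lognormal variables is classical in option pricing, for example in Curran [4]. The passage from moments to standard privacy in (9) is a simple form of the conversion of Canonne, Kamath and Steinke [2]. Meiser [13] explains how the pointwise and standard definitions differ. Appendix A follows the usual concentration argument of enlarging a set of measure one half.

## 8 Conclusion

Twilight's route-selection theorem does not hold as printed. For $(c+1/c)s\le1/4$, factoring out the geometric mean gives a short proof of the version with $\varepsilon=x$ and an explicit extra term in $\delta$. The same factorization confirms the printed constants, in the standard sense, at Twilight's stated privacy levels for up to 18 routes. We have not determined the exact set of parameters on which those constants are valid.

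## A Privacy for Arbitrary Parameters

We use two published results about a Gaussian vector $Z$ in $\mathbb R^r$ with identity covariance and any mean.

- **Median bound [12].** If $f$ is convex and $f(Z)$ is integrable, then $\Pr[f(Z)\le\mathbb Ef(Z)]\ge1/2$.
- **Isoperimetry [1, 15].** If $A$ is closed and $\Pr[Z\in A]\ge1/2$, then $Z$ lies within Euclidean distance $c$ of $A$ with probability at least $\Phi(c)$.

*Proof of Theorem 3.* Fix the scenario and, if Alice pays, her route. Convexity of the exponential gives $e^{ac/\sqrt r}\le1+(e^{ac}-1)/\sqrt r$, so $\varepsilon\ge x$. The lower bound in (2) then gives $\Pr[\ln L<-\varepsilon]\le\Phi(-c)$.

For the other tail, put $Y_i(z)=e^{az_i-a^2/2}$ and view $L$ as a function of $z$. If $\|y\|\le c$, convexity gives $e^{ay_i}-1\le|y_i|(e^{ac}-1)/c$. By Cauchy–Schwarz,

$$L(z+y)\le f(z):=L(z)+\frac{e^{ac}-1}{r}\,\|Y(z)\|.$$

The function $f$ is convex, because the $Y_i$ are positive and convex. In every scenario, $\mathbb EY_i\le e^{a^2}$ and $\mathbb EY_i^2\le e^{3a^2}$. Hence

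$$\mathbb Ef(Z)\le e^{a^2}+e^{3a^2/2}\,\frac{e^{ac}-1}{\sqrt r}\le e^\varepsilon.$$

By the median bound, $A=\{f\le e^\varepsilon\}$ has probability at least $1/2$. Every point within distance $c$ of $A$ has $L\le e^\varepsilon$. Isoperimetry therefore gives $\Pr[\ln L>\varepsilon]\le\Phi(-c)$. $\square$

## B Lower Bounds for Standard Privacy

For $u\ge0$ and any real $t$,

$$\Phi(u-t)=\int_t^\infty e^{ug-u^2/2}\varphi(g)\,dg\ge e^{ut-u^2/2}\,\Phi(-t). \tag{11}$$

*Proof of Theorem 4(b).* The statistic $\sqrt r\bar Z$ has law $N(0,1)$ under $Q$ and $N(s,1)$ under $P$. Take $S=\{\sqrt r\bar Z>t\}$ with $t=\varepsilon_0/s+s/2+1/c$. By (11), and since $cs\le1/6$,

$$P(S)-e^{\varepsilon_0}Q(S)\ge e^{\varepsilon_0}(e^{s/c}-1)\Phi(-t)\ge\frac sc\,\Phi(-t)\ge6s^2\,\Phi(-t).$$

For $x\le1/6$ we have $\varepsilon_0\le x-x^2/2+x^3/3\le x(1-4x/9)$. Together with (8) and $s/2\le1/(12c)$, this gives

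$$t\le c-d,\qquad d=\frac{4cx}9-\frac{2.6}c .$$

The hypotheses imply $cd\ge\frac83\ln(1/s)-2.6>0$ and $d\le2c/27$. By (5),

$$\Phi(-t)\ge e^{d(c-d/2)}\,\Phi(-c)\ge e^{0.96\,cd}\,\Phi(-c)\ge e^{-2.5}s^{-2.5}\,\Phi(-c).$$

Since $s\le1/24$, we conclude that

$$P(S)-e^{\varepsilon_0}Q(S)\ge6e^{-2.5}\sqrt{24}\;\Phi(-c)>2\Phi(-c)=\delta_0.\qquad\square$$

*Proof of Theorem 4(c).* Take $S=\{Z_1>c\}$, so that $Q(S)=\Phi(-c)$. Alice uses route 1 with probability $1/r$, so (11) gives $P(S)\ge e^{ac-a^2/2}\Phi(-c)/r$. Standard $(\varepsilon,\delta_0)$-privacy requires $P(S)\le(e^\varepsilon+2)\Phi(-c)$. Comparing the two bounds proves the claim. $\square$
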